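# A RANDOMIZED DERIVATIVE-FREE PROJECTION METHOD WITH LINEAR COST PER DIGIT FOR LAPLACIAN SYSTEMS AND FOR OBSTACLE PROBLEMS WITH COMPARABLE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a positive definite, diagonally dominant matrix with nonpositive off-diagonal entries, $m$ nonzero entries and an arbitrary sparsity pattern. Let $U\le 2^{m^{O(1)}}$ be the ratio of the extreme weights of its graph. We propose a randomized derivative-free projection method and bound its cost in exact arithmetic. The preprocessing takes $O(m\log\log m)$ expected operations and succeeds with probability at least $1-1/m$. After it, $Ax=b$ is solved to expected relative energy error $\varepsilon$ in $O(m\log(1/\varepsilon))$ operations. With arbitrary lower and upper obstacles, the cost is $O(m\log(2U)\log(1/\varepsilon))$. The best earlier bounds known to us for general graphs are $m(\log\log m)^{O(1)}\log(1/\varepsilon)$ without obstacles and $O(m\log^8m\log(1/\varepsilon))$ with a lower obstacle. The method also applies to nonlinear, nonsymmetric mappings that are strongly monotone and Lipschitz continuous in the norm of $A$. The constants are very large, and the result is a theoretical one.

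## 1. Introduction

We study the problem of finding $x\in X$ such that
$$F(x):=x-P_X[x-\Phi(x)]=0,\tag{1}$$
where $X\subset\mathbb R^n$ is a nonempty closed box, possibly unbounded, $P_X$ is the Euclidean projection, and $\Phi:X\to\mathbb R^n$ is available through its values. If $\Phi(x)=Ax+q$ and $X=\mathbb R^n_+$, then (1) is the obstacle problem $\min\{x,Ax+q\}=0$. If $X=\mathbb R^n$, it is a linear system.

Throughout, $A$ is symmetric, positive definite and diagonally dominant, with nonpositive off-diagonal entries and at most $m$ nonzero entries, where $m\ge16$. Its graph has an edge $ij$ of weight $-A_{ij}$ whenever $A_{ij}<0$. It also has an extra vertex $0$, joined to each $i$ whose row sum is positive by an edge with that sum as its weight. This graph is connected. We write $U$ for the ratio of its largest weight to its smallest, and put
$$\omega=\begin{cases}1,&\text{if every side of }X\text{ is }\mathbb R\text{ or a point},\\ \log_2(2U),&\text{otherwise.}\end{cases}$$

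Derivative-free projection methods, which build on the hyperplane technique of Solodov and Svaiter [19], are used for large problems because their iterations are cheap. Ou and Xu [18] gave a unified model of these methods and applied it to the obstacle problem. Their experiment shows that cheap iterations are not enough: with 500 grid points, the final residual exceeds $10^{-2}$ for a tolerance of $10^{-4}$. They close by asking for better directions and a less expensive line search. The natural goal is a direction that gains a fixed number of digits for the price of a few products with $A$.

Two families of methods come close to this goal. The first is multigrid for variational inequalities [3, 6, 9, 22]. It requires a hierarchy of meshes, and the global rates proved in these works deteriorate with the number of levels.

The second family works on arbitrary graphs. For linear systems, Spielman and Teng [21] obtained nearly linear time. Their bound was improved in [14, 8], and then by Jambulapati and Sidford [11] to $m(\log\log m)^{O(1)}\log(1/\varepsilon)$. Linear cost per digit is known for planar graphs [13], and for general graphs after a considerably more expensive preprocessing [15]. For the obstacle problem, Chen, Peng and Wang [7] obtained $O(m\log^8m\log(1/\varepsilon))$.

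In this paper we prove, for every sparsity pattern and in the model of computation of Remark 2.2, the expected bound
$$O\big(m\log\log m+m\,\omega\log(1/\varepsilon)\big)\tag{2}$$
for $\Phi(x)=Ax+q$. The same bound holds for nonlinear $\Phi$ under Assumptions A1 and A2 below with fixed constants. The method is randomized, and its preprocessing may fail with probability $1/m$. For $\varepsilon\le1/\log m$, the total cost is $O(m\log(1/\varepsilon))$ for linear systems, and also for obstacle problems with bounded $U$.

The logarithmic losses in earlier solvers come largely from replacing a graph by a random sparse graph. We avoid this replacement on the first $O(\log\log m)$ levels. A coarse graph keeps all of its edges, and sampling is used only to estimate products with its Laplacian. This requires upper bounds on effective resistances in essentially linear time, which we obtain from a branching construction of edge-disjoint flows.

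Several ingredients are borrowed. Eliminating forests that carry convex vertex functions, and compressing those functions inside an accelerated proximal method, are ideas of [7]. The scaled spanning forest comes from [14], its contraction from [16], and the use of expected progress from [8]. Further credits are given where they apply.

Section 2 describes the method model, and Section 3 proves its convergence. Section 4 constructs a hierarchy of graphs. Section 5 uses it to compute the directions and proves (2). Section 6 treats obstacle problems, and Section 7 concludes.

## 2. Description of the method model

We write $\|x\|_A^2=x^TAx$ and make the following assumptions, with known constants $0<\mu\le\beta$.

**A1.** Problem (1) has a solution $x^*$, and $(\Phi(x)-\Phi(x^*))^T(x-x^*)\ge\mu\|x-x^*\|_A^2$ for all $x\in X$.

**A2.** $\|\Phi(x)-\Phi(x^*)\|_{A^{-1}}\le\beta\|x-x^*\|_A$ for all $x\in X$.

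**Algorithm Model (AM)**

**Step 0.** Choose $x_0\in X$. Set $\sigma=\mu^2/\beta^2$, $\alpha=\mu/\beta^2$, $\nu=\sigma^2/20$ and $k=0$.

**Step 1.** Evaluate $\Phi(x_k)$, and let $Q_k(d)=\alpha\Phi(x_k)^Td+\frac12\|d\|_A^2$.

**Step 2.** Compute a random direction $d_k\in X-x_k$ such that
$$\mathbb E\,Q_k(d_k)\le(1-\nu)\min_{d\in X-x_k}Q_k(d).\tag{3}$$

**Step 3.** Set $x_{k+1}=x_k+d_k$, increase $k$ by one, and return to Step 1.

**Remark 2.1.** Step 2 is an inexact projection onto $X$ in the norm of $A$. It replaces the sufficient descent condition and the line search of [18]. Both assumptions concern only pairs $(x,x^*)$. For $\Phi(x)=Ax+q$ they hold with $\mu=\beta=1$.

**Remark 2.2.** We charge unit cost for exact real arithmetic, comparisons, extraction of a binary exponent, random numbers, and operations on words of $O(\log m)$ bits. We assume $\log U\le m^{O(1)}$, so that exponents can be radix sorted. Sorting and table look-up add $O(\sqrt m)$ operations to each of polylogarithmically many preprocessing calls, and we ignore this term.

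## 3. Convergence analysis

Since $x^*$ solves (1), the function $\gamma(x)=\alpha\Phi(x^*)^T(x-x^*)$ is nonnegative on $X$. Put
$$\mathcal E(x)=\tfrac12\|x-x^*\|_A^2+\gamma(x).$$
For $\Phi(x)=Ax+q$ and $\mu=\beta=1$, this is the error in the energy $\frac12x^TAx+q^Tx$.

**Theorem 3.1.** *Under A1 and A2, Algorithm AM satisfies $\mathbb E[\mathcal E(x_{k+1})\mid x_k]\le(1-\sigma/4)\mathcal E(x_k)$. In particular, $x_k\to x^*$ almost surely.*

*Proof.* All norms in this proof are $A$-norms. Write $x=x_k$, $x^+=x_{k+1}$, $e=\|x-x^*\|$ and $Q(y)=Q_k(y-x)$. Let $p$ minimize $Q$ on $X$, and let $\delta=Q(x^+)-Q(p)$.

Since $\alpha\mu=\alpha^2\beta^2=\sigma$, A2 gives
$$-Q(p)\le\gamma(x)-\gamma(p)+\tfrac\sigma2e^2\le\mathcal E(x).$$
Hence $\mathbb E\delta\le\nu\mathcal E(x)$. Next, A1 and A2 give
$$Q(x^+)-Q(x^*)=\alpha\Phi(x)^T(x^+-x^*)+\tfrac12\|x^+-x\|^2-\tfrac12e^2\ge\gamma(x^+)-\tfrac{1-\sigma}2e^2.$$
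By strong convexity, the left side is at most $\delta-\frac12\|p-x^*\|^2$, and $\frac12\|x^+-p\|^2\le\delta$. Young's inequality now yields
$$\mathcal E(x^+)\le(1+\tfrac\sigma2)\big(\tfrac{1-\sigma}2e^2+\delta\big)+(1+\tfrac2\sigma)\delta\le(1-\tfrac\sigma2)\mathcal E(x)+\tfrac5\sigma\delta.$$
Taking expectations proves the first claim. The second follows from $\sum_k\mathbb E\,\mathcal E(x_k)<\infty$. □

## 4. A hierarchy of graphs

Graphs have positive weights $w_e$ and may have parallel edges. For $e=uv$ let $\delta_ex=x_u-x_v$. The Laplacian $L$ is defined by $\|x\|_L^2=x^TLx=\sum_ew_e(\delta_ex)^2$. For $\xi\perp\mathbf 1$, the dual norm is denoted by $\|\xi\|_{L^+}$.

The energy of a flow $f$ is $\sum_ef_e^2/w_e$. The resistance $R_e$ is the least energy of a unit flow between the ends of $e$. The leverage of $e$ is $w_eR_e\le1$.

We fix a sufficiently large absolute constant $K$ and put $\kappa=K^{3/2}$. Constants in $O(\cdot)$ may depend on $K$, whereas $C$ and $c$ denote positive constants independent of $K$. "With high probability" means with probability at least $1-m^{-j}$, for any exponent $j$ fixed in advance. Every graph below has $O(m)$ edges.

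### 4.1. Spanning forests

Consider a rooted spanning forest with edge lengths. The *detour* $\eta(u,v)$ is the forest distance between $u$ and $v$ if they lie in one tree. Otherwise it is the sum of their distances to their roots. The next lemma is a truncated form of the construction in [1], with the random balls of [4].

**Lemma 4.1.** *Let a connected graph have $N$ vertices, $M$ edges and lengths $\lambda_e>0$. In expected time $O(M)$ one can construct a rooted spanning forest with at most $\max\{1,N/K\}$ roots such that*
$$\mathbb E\big(1+\eta(u,v)/\lambda_e\big)^{3/4}\le K^{1/10}\quad\text{for every edge }e=uv.$$

*Proof.* Let $r\in[\ln^5K,2\ln^5K]$ be a power of two, and let $\Lambda=8r$. We maintain unrooted *active* trees with fewer than $K$ vertices, and rooted *frozen* trees with at least $K$ vertices. Initially all vertices are active singletons. An edge is *settled* when its ends lie in one active tree or are both frozen.

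Round $i$ uses the unsettled edges of length at most $\Lambda^i$. Rounds are run in increasing order, and empty rounds are skipped. Hops are counted with the active trees contracted. A round has three parts.

(a) From each active tree in turn, run a breadth-first search for at most $r$ hops, abandoning it if it meets a frozen vertex. If it first collects $K$ vertices, join the trees found along the search tree and freeze the result, with a root in the starting tree.

(b) Choose $r'$ uniformly from $\{r,\dots,2r-1\}$. Attach all active trees within $r'$ hops of the frozen set to that set, along a breadth-first forest.

(c) Repeatedly take a remaining tree and remove a ball around it from the remaining graph. The radius is geometric on $\{0,1,\dots\}$ with parameter $p=2\ln K/r$, truncated at $r$. Join each ball along its search tree to form a new active tree.

After (a) and (b), every remaining ball of radius $r$ contains fewer than $K$ vertices. Hence (c) produces admissible active trees.

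Suppose that active diameters and frozen depths are at most $\Lambda^i$ before round $i$. Afterwards they are at most $(4r+1)\Lambda^i$ and $6r\Lambda^i$, respectively, and so at most $\Lambda^{i+1}$. An edge that is settled by the end of round $i$ therefore has final detour at most $2\Lambda^{i+1}$.

Part (b) separates the ends of a given edge with probability at most $1/r$. In (c), memorylessness bounds the probability of separation by $p$, apart from truncation. At most $2K$ possible centres lie within $r$ hops of the edge, and each reaches radius $r$ with probability at most $K^{-2}$. Thus a participating edge remains unsettled with probability at most
$$p'=1/r+p+2/K\le3\ln K/r.$$
For large $K$ we have $p'\Lambda^{3/4}\le\frac12$. An edge first eligible in round $i$ is longer than $\Lambda^{i-1}$. The required expectation is therefore at most
$$\sum_{j\ge0}(p')^j(3\Lambda^{j+2})^{3/4}\le6\Lambda^2\le K^{1/10}.$$

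When all edges are settled, connectivity implies that either every tree is frozen or there is just one tree, which we root arbitrarily. Each edge takes part in $O(1)$ rounds in expectation. After parallel edges are identified, each search in (a) costs $O(K^2)$. This gives the time bound. □

Now let $G$ be connected, with $N$ vertices and $M$ edges. Start with lengths $1/w_e$ and apply Lemma 4.1 a total of $J$ times. After each application, replace $\lambda_e$ by $\lambda_e+\eta(u,v)$, contract the trees to their roots, and discard loops. Let $S_\ell$ be the set of roots after $\ell$ applications, so that $|S_\ell|-1\le N/K^\ell$.

The selected edges form a forest $T$ in $G$. We give it the lengths $1/w_e$ and root it at $S_J$. Define the pseudometrics
$$\operatorname{dist}_j(u,v)=\min\{\operatorname{dist}_T(u,v),\ \operatorname{dist}_T(u,S_j)+\operatorname{dist}_T(v,S_j)\},$$
which are nondecreasing in $j$.

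By induction, the current length of a surviving edge $e=uv$ is at least $1/w_e$ plus the $T$-distances from $u$ and $v$ to their current roots. The last length of a discarded edge is at least $\operatorname{dist}_T(u,v)$. Conditioning on the successive applications gives
$$\mathbb E\big(w_e\operatorname{dist}_j(u,v)\big)^{3/4}\le K^{j/10},\qquad 0\le j\le J.\tag{4}$$

### 4.2. Contraction

**Lemma 4.2.** *Let $G$ be connected, with $M$ edges, degrees at most 9 and weights in $[w_-,w_+]$. In expected time $O(MJ)$ one can construct connected graphs $G_0=G,\dots,G_J$ on sets $V_0\supseteq\dots\supseteq V_J$, and weighted forests $Y_\ell$ on $V_\ell$ rooted at $V_{\ell+1}$, with the following properties.*

*(i) $G_\ell$ has at most $M$ edges, and $\mathbb E(|V_\ell|-1)\le7KM(3/K)^\ell$.*

*(ii) $Y_\ell$ has degrees at most 9 and trees with at most $9K$ vertices, of depth less than $K$. The weights of $G_\ell$ and $Y_\ell$ lie in $[w_-,\kappa^{\ell+1}w_+]$.*

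*(iii) If $L_\ell$ is the Laplacian of $G_\ell$, and $H_\ell=L_{Y_\ell}+L_{\ell+1}$ is regarded as a form on $\mathbb R^{V_\ell}$, then*
$$L_\ell\preceq4H_\ell\preceq16\kappa L_\ell.\tag{5}$$

*Proof.* The graph $G_\ell$ consists of a forest $T_\ell$ on $V_\ell\supseteq S_\ell$ and of *extra edges*. The lengths in $T_\ell$ reproduce $\operatorname{dist}_T$, and an edge of length $\lambda$ has weight $\kappa^\ell/\lambda$. The extra edges keep their original weights, but their ends move. We start with $T_0=T$.

*Choosing terminals.* Working upwards in $T_\ell$, mark a nonroot vertex whenever it has at least $K$ descendants, itself included, that are not cut off by earlier marks. Let $V'$ be the closure of $S_{\ell+1}$ and the marks under lowest common ancestors. Then
$$|V'|-1\le2(|S_{\ell+1}|-1)+2(|V_\ell|-1)/K.\tag{6}$$
Each component of $T_\ell-V'$, called a *piece*, has fewer than $K$ vertices and is adjacent to one or two vertices of $V'$.

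If a piece is adjacent to two vertices $a,b\in V'$, let $\lambda$ be the length of the path between them. Select a *cut edge* among the edges of this path with length at least $\lambda/(2K)$, with probability proportional to length. These edges have total length at least $\lambda/2$. So a path of length $x$ contains the cut edge with probability at most $2x/\lambda$.

The edges meeting pieces, other than the cut edges, form a forest rooted at $V'$. Let $\pi$ be its root map, and let $\eta_e$ be the detour of an extra edge $e=uv$. We claim that
$$\mathbb E\,\eta_e\le3\operatorname{dist}_{\ell+1}(u,v).\tag{7}$$
Suppose $u$ is at distance $x$ from $V'$. Its root differs from its nearest terminal with probability at most $2x/\lambda$, and is then at distance at most $x+\lambda$. Hence $\mathbb E\operatorname{dist}_T(u,\pi u)\le3x$. This proves (7) unless $u$ and $v$ lie in one piece. In that case we also have $\eta_e=\operatorname{dist}_T(u,v)$ if the cut edge misses their path, and $\eta_e\le\operatorname{dist}_T(u,v)+\lambda$ otherwise. Thus $\mathbb E\eta_e\le3\operatorname{dist}_T(u,v)$, and (7) follows.

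*The next graph.* Call a piece *overloaded* if $\sum w_e\eta_e>\kappa^{\ell+1}$, where the sum is over the extra edges with an end in it. Add the vertices of all overloaded pieces to $V'$ to obtain $V_{\ell+1}$. Let $Y_\ell$ be the forest on the remaining pieces, with weights $\kappa^{\ell+1}/\text{length}$, and update $\pi$. No detour increases.

The forest $T_{\ell+1}$ contains the edges of $T_\ell$ within $V_{\ell+1}$, and an edge $ab$ of length $\lambda$ for each remaining piece with two terminals. An extra edge $uv$ becomes $\pi(u)\pi(v)$, or is discarded if this is a loop. Degrees in the forest do not increase, and its edges represent paths of at most $K^{\ell+1}$ edges of $T$. This proves (ii).

*Sizes.* For $j\ge\ell+1$, the triangle inequality and (7) show that moving an extra edge multiplies the expected value of its $\operatorname{dist}_j$ by at most 4. By Jensen's inequality and (4),
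$$\mathbb E(w_e\eta_e)^{3/4}\le3\cdot4^\ell K^{(\ell+1)/10}.$$
The number of overloaded pieces is at most $2\sum_e\min\{1,w_e\eta_e/\kappa^{\ell+1}\}$. Since $\kappa^{3/4}=K^{9/8}$, its expectation is at most $6MK^{-\ell-1}$. With $n_\ell=\mathbb E(|V_\ell|-1)$, inequality (6) gives
$$n_{\ell+1}\le2n_\ell/K+7MK^{-\ell},$$
and (i) follows by induction.

*Comparison of the forms.* Fix $x$ and let $y=x^TL_{Y_\ell}x$. Let $t_\ell$ and $z_\ell$ be the contributions of $T_\ell$ and of the extra edges to $x^TL_\ell x$. Apply the Cauchy–Schwarz inequality along the detours. Since no remaining piece is overloaded,
$$\sum_{e=uv}w_e\big((x_u-x_v)-(x_{\pi u}-x_{\pi v})\big)^2\le y.$$
Hence $z_\ell\le2z_{\ell+1}+2y$ and $z_{\ell+1}\le2z_\ell+2y$.

Clearly $y\le\kappa t_\ell$, and $t_{\ell+1}\le\kappa t_\ell$ by Cauchy–Schwarz along paths. A cut edge has length at least $\lambda/(2K)$. Its contribution to $t_\ell$ is therefore at most $4K/\kappa\le1$ times the contribution of its piece to $y+t_{\ell+1}$. It follows that $t_\ell\le2(y+t_{\ell+1})$. These inequalities give (5), which also implies connectivity. All local operations have bounded size, so each level costs $O(M)$. □

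### 4.3. Upper bounds on resistances

For a partition $\mathcal P$ of the vertices, $\partial\mathcal P$ denotes the set of edges joining different parts. We first need a sampling lemma in the spirit of [12].

**Lemma 4.3.** *In a graph with $N$ vertices and degrees at most $d$, let $E'$ contain each edge independently with probability $p$. There is a random variable $Z$ with $\mathbb EZ\le N\ln(1+pd)$ such that every partition satisfies*
$$|\partial\mathcal P|\le\tfrac2p\big(|\partial\mathcal P\cap E'|+Z\big).$$

*Proof.* For a forest $W$, let $\partial W$ be the set of edges between its components. Define
$$e^Z=\sum_{W\subseteq E'}\exp\big(\tfrac p2|\partial W|-|\partial W\cap E'|\big),$$
where the sum is over forests. The sets $W$ and $\partial W$ are disjoint, and $1-p+p/e\le e^{-p/2}$. Therefore
$$\mathbb Ee^Z\le\sum_Wp^{|W|}\le(1+pd)^N.$$
The last step holds because a forest is specified by choosing at most one incident edge at each vertex. Jensen's inequality bounds $\mathbb EZ$.

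Given $\mathcal P$, take a spanning forest $W$ of $E'\setminus\partial\mathcal P$. Then $\partial\mathcal P\subseteq\partial W$ and $\partial W\cap E'=\partial\mathcal P\cap E'$, which proves the inequality. □

The next lemma is the main new ingredient. Its clustering step resembles that of [5], and the certification of resistances by disjoint paths was used in [11]. Here we recurse on many edge-disjoint coarse graphs. Averaging their flows gains more than lifting them loses.

**Lemma 4.4.** *Let $a$ be an integer exceeding a suitable absolute constant. Let a graph have unit weights, $N$ vertices and degrees at most $D=a^{12}$. In expected time $O(Na^{30})$ one can construct a distribution $\mathcal D$ of partitions such that:*

*(i) $\mathbb E|\partial\mathcal P|\le8ND/a$, where the expectation is over the construction and $\mathcal P\sim\mathcal D$;*

*(ii) for all $u\ne v$, there is a flow from $u$ to $v$ with energy at most $2a^2$ whose value is the $\mathcal D$-probability that $u$ and $v$ lie in one part.*

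*Proof.* Put
$$s=a^8,\qquad t=a^7,\qquad a'=16a,\qquad D'=(a')^{12},\qquad p=\frac{D'}{2sD}.$$
For large $a$ we have $tp\le1$.

*Paths.* For each vertex $v$ in turn, greedily choose paths of length at most $a^2$ from $v$ to distinct other vertices, called its *targets*. Use only edges that no earlier path has used. Stop at $a^9$ targets, or call $v$ *poor* if the process stops sooner. At most $Na^{11}=ND/a$ edges are used.

*Balls.* In the graph of unused edges, the ball of radius $a^2$ around a poor vertex has at most $a^9$ vertices. While a poor vertex remains, grow balls $B_i$ around it among the remaining vertices. Since $(1+1/a)^{a^2}>a^9$, some $i<a^2$ satisfies $|B_{i+1}|\le(1+1/a)|B_i|$. Remove this $B_i$. In total, at most $ND/a$ unused edges leave the removed balls. If no vertex remains, these balls form the only partition in $\mathcal D$.

*Branches.* Give every vertex an independent uniform colour in $\{1,\dots,s\}$. In branch $b\le t$, each remaining vertex selects a target of colour $b$, if it has one. It fails with probability at most $e^{-a}$. Split the vertices that select a common target into as few groups of size at most $s$ as possible. The number $N_b$ of groups satisfies $\mathbb EN_b\le2N/s$.

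Independently, assign each unused edge to at most one branch, with probability $p$ for each. In each branch, delete the edges at vertices that have more than $2pD$ assigned edges. Of the other assigned edges, keep those joining different groups, and contract the groups. The resulting graph has degrees at most $2pDs=D'$. Apply the construction to it with parameter $a'$.

To draw $\mathcal P$, choose a branch uniformly, draw a partition of its groups recursively, and pull it back. The removed balls are additional parts, and vertices without a group are singletons.

The recursion stops once $N\le a^9$, because every vertex is then poor. The work at one node of the recursion is $O(Na^{30})$. Its children have at most $2N/a$ vertices in total, in expectation. Since $2\cdot16^{30}/a\le\frac12$, the time bound follows.

*Proof of (i).* Fix a branch. Used edges and edges leaving balls contribute at most $2ND/a$. Edges at vertices without a group contribute at most $NDe^{-a}$ in expectation.

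Apply Lemma 4.3 to all unused edges between groups, where the degrees are at most $sD$. By Chernoff's bound, an assigned edge is deleted with probability at most $2e^{-pD/3}$. By induction, the expected number of cut edges between groups is at most
$$\frac2p\left(\frac{2N}s\cdot\frac{8D'}{a'}+NDp\,e^{-pD/3}+\frac{2N}s\ln(1+D')\right).$$
The first term contributes $4ND/a$. All exponential and logarithmic terms together are at most $2ND/a$ for large $a$. This proves (i).

*Proof of (ii).* If $u$ or $v$ lies in a removed ball, use the zero flow or a path inside that ball.

Otherwise, consider a branch $b$. If either vertex has no group, use the zero flow. If both have groups, induction gives a flow $f$ between these groups, with the value required in branch $b$ and energy at most $2(a')^2$. We take $f=0$ if the groups coincide.

Place $f$ on the corresponding original edges. The imbalances $z_x$, measured against the required supplies at $u$ and $v$, sum to zero on each group. Moreover,
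$$\sum_xz_x^2\le4+8pD\|f\|^2.$$
Send $z_x$ along the path from $x$ to its selected target. This gives a flow from $u$ to $v$. As the paths are edge-disjoint and $pD\le Ca^4$, its energy is at most
$$\|f\|^2+a^2(4+8pD\|f\|^2)\le Ca^8.$$
Different branches use disjoint sets of edges, because their targets have different colours. The average of the $t$ flows thus has the required value, and its energy is at most $Ca^8/t=Ca\le2a^2$. □

**Lemma 4.5.** *Let a connected weighted graph have $N\ge2$ vertices and $M$ edges, and put $g_0=\log_2(2+M/N)$. In expected time $O(M+Ng_0\log^*m)$ one can compute numbers $\tau_e\in[1/m,1]$ with $\mathbb E\sum_e\tau_e=O(Ng_0^2)$. With high probability, $\tau_e\ge w_eR_e$ for all $e$.*

*Proof. Step 1: marking.* Consider first a graph with unit weights, $N$ vertices and degrees at most $d$. We show how to mark edges in expected time $O(Nd)$, leaving at most $Nd/12$ unmarked in expectation. With high probability, every marked edge will have $R_e\le C/d$.

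Fix a large absolute constant $a$, and let $D=a^{12}$. If $d\le D$, mark every edge. Otherwise distribute the edges uniformly among $t=\lceil2d/D\rceil\le3d/D$ classes. In each class, delete the edges at vertices of degree greater than $D$, and apply Lemma 4.4. Let $\mathcal D$ be the uniform mixture of the resulting distributions. Lemma 4.3 gives
$$\mathbb E|\partial\mathcal P|\le2t\big(8ND/a+N\ln(1+D)\big)+2Nde^{-D/6}\le Nd/48.$$
Let $p_e$ be the $\mathcal D$-probability that $e$ is cut. Averaging over the edge-disjoint classes gives a flow between the ends of $e$ with value $1-p_e$ and energy at most $2a^2/t$. Hence $p_e\le\frac12$ implies $R_e\le8a^2/t\le C/d$.

Draw $q=\Theta(\log m)$ independent partitions, and give each part of each partition a random bit. Every vertex receives a string of $q$ bits. Mark $e$ if the strings at its ends differ in at most $q/8$ positions. If $p_e>\frac12$, Hoeffding's inequality bounds the probability of marking $e$ by $e^{-q/32}$. For every edge, Markov's inequality bounds the probability of leaving it unmarked by $4p_e$.

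All draws are processed together, by distributing them down the recursion of Lemma 4.4. At a node receiving $q'$ draws, each removed ball gets a random string of $q'$ bits. Every other vertex concatenates, over the branches, the strings of its groups. It uses fresh bits in a branch where it has no group. At the top we concatenate over the classes. Each string occupies $O(1)$ words, so this costs no more than the construction. Two strings are compared by exclusive-or and table look-up.

*Step 2: unit weights.* Consider any graph with unit weights, at most $N$ vertices and at most $M$ edges. While the number $M'$ of unmarked edges exceeds $N$, put $d=\lceil M'/N\rceil$. Keep only these edges, and split vertices so that all degrees are at most $d$. This can only increase resistances, and it produces at most $3N$ vertices.

Apply Step 1 and assign the bound $C/d$ to the marked edges. The expected number left is at most $M'/2$, and the assigned bounds sum to at most $CN$. Assign 1 to the edges left at the end. The expected time is $O(M+N)$, and the expected sum of the bounds is $O(N\log(2+M/N))$.

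*Step 3: general weights.* We use separated weight classes, as in [17]. Put $d=\lceil M/N\rceil$ and $g=\lceil\log_2(8d^2)\rceil$. Class $j$ consists of the edges with $2^j\le w_e<2^{j+1}$.

For each residue of $j$ modulo $g$, maintain a separate forest with lengths $1/w_e$, and process its classes in decreasing order. To process a class, contract the current trees and ignore loops. Then add a spanning forest of stars, each with at least two vertices, on the nonisolated contracted vertices.

By induction, tree diameters after class $j$ are at most $4\cdot2^{-j}$. Before that class they are at most $4\cdot2^{-j-g}$. The ignored loops therefore have leverage at most $8\cdot2^{-g}\le1/d$.

Each step reduces the number of trees by at least half the number of nonisolated ones. So there are at most $2gN$ pairs consisting of a class and a nonisolated tree. Union-find [23] takes $O(M+gN\log^*m)$ operations in total.

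For each such pair, order the ends of the nonloop class edges in that tree by a preorder of the final forest. Split them into consecutive groups of size $d$, allowing one smaller group. Form an auxiliary graph with unit weights whose vertices are the groups and whose edges are the nonloop edges. It has at most $2(g+1)N$ vertices. Apply Step 2 to this graph.

Let $e$ belong to class $j$, and let $f$ be its optimal unit flow in the auxiliary graph, of energy $R\le1$. In the original graph, correct the imbalances by routing within each group along the tree to one fixed member. The squared amounts routed sum to at most $2\|f-\mathbf 1_e\|^2\le8$.

A tree edge is used by at most two groups of this class, because its descendants form an interval in the preorder. The corrections therefore have energy at most $2d\cdot8\cdot4\cdot2^{-j-g}$. They use no edge of class $j$, so
$$w_eR_e\le2R+16/d.$$
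Insert the bounds from Step 2 and clip the results to $[1/m,1]$. Summing gives $O(Ng_0^2)$. A union bound over the tests completes the proof. □

**Proposition 4.6.** *For $J=O(\log m)$, the hierarchy of Lemma 4.2 can be constructed in expected time $O(MJ+M\log^*m)$, together with numbers $\tau_e^{(\ell)}\in[1/m,1]$, so that*
$$|V_\ell|+\sum_e\tau^{(\ell)}_e=O(MK^{-0.9\ell})\quad\text{whenever }|V_\ell|\ge2.\tag{8}$$
*With high probability, these numbers bound the leverages in every $G_\ell$.*

*Proof.* Apply Lemma 4.5 to each level with at least two vertices. Note that $N\log^2(2+M/N)=O(N^{0.95}M^{0.05})$ for $N\le2M$. By Lemma 4.2(i) and Jensen's inequality, the left side of (8), counted as zero when $|V_\ell|=1$, has expectation $O(M(3/K)^{0.95\ell})$. This also gives the time bound.

Multiply by $K^{0.9\ell}$ and sum over $\ell$. The sum has expectation $O(M)$, so (8) holds for all $\ell$ with probability at least $\frac12$. Repeat the construction until it holds. □

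The bounds $\tau_e$ allow us to estimate $Lx$ without reading all edges. Let $\bar\tau=\sum_e\tau_e$, and let $b_e$ be the incidence vector of $e$. Average $\lceil\bar\tau/\nu'\rceil$ independent copies of $(\bar\tau/\tau_e)w_e(\delta_ex)b_e$, drawing $e$ with probability $\tau_e/\bar\tau$. Since $\|b_e\|^2_{L^+}=R_e$, the error $\xi$ satisfies
$$\xi\perp\mathbf 1,\qquad\mathbb E\xi=0,\qquad\mathbb E\|\xi\|_{L^+}^2\le\nu'\|x\|_L^2.\tag{9}$$
After an alias table has been built in linear time [25], each estimate costs $O(N+\bar\tau/\nu')$ on a graph with $N$ vertices.

## 5. A concrete algorithm

### 5.1. Vertex functions

Call a convex function on a closed interval containing 0 *admissible* if it vanishes at 0 and has a continuous, piecewise affine derivative whose slope $h$ satisfies
$$h(s)\le h(r)+h(t)\qquad(r<s<t)\tag{10}$$
away from breakpoints. We extend it by $+\infty$. The interval may be a point. Such a function is stored as a sorted list of pieces.

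Up to additive constants, admissibility is preserved by sums, positive multiples, linear terms and shifts to a point of the domain. It is also preserved by the envelope
$$\psi(s)=\min_t\{\varphi(t)+\tfrac w2(s-t)^2\}.\tag{11}$$
Indeed, (11) keeps the order of the pieces and replaces $h$ by the increasing, subadditive function $wh/(w+h)$. At each finite end of the domain, it adds a piece with the largest possible slope $w$. All these operations take time linear in the number of pieces.

**Lemma 5.1.** *Let $\varphi$ be admissible, with nonzero slopes in $[b,B]$. In linear time one can construct an admissible $\hat\varphi$ with $O(\log(2B/b))$ pieces and nonzero slopes in $[b,2B]$, such that*
$$\varphi(t)\le\hat\varphi(t),\qquad\hat\varphi(t/4)\le\varphi(t)/4.$$
*A function with a single piece is left unchanged.*

*Proof.* Start at a piece of least slope and put $\hat h=h$ there. Move outwards in both directions. Keep the previous value of $\hat h$ if it is at least the current $h$, and otherwise put $\hat h=2h$. By (10), $h\le\hat h\le4h$. Moreover, $\hat h$ first decreases and then increases, and each outward change at least doubles it.

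Let $\zeta$ be the increasing piecewise affine map with $\zeta(0)=0$ whose slope on the preimage of each piece is $\hat h/h$, or 1 if $h=0$. Define $\hat\varphi(0)=0$ and $\hat\varphi'=\varphi'\circ\zeta$. Then $\hat\varphi'$ has the slopes $\hat h$. For $t\ge0$ we have $t\le\zeta(t)\le4t$, and the reverse inequalities hold for $t\le0$. Integrating proves the claims. □

On a connected graph with Laplacian $L$, consider
$$f(x)=\tfrac12\|x\|_L^2+\varphi(x),\qquad\varphi(x)=\sum_i\varphi_i(x_i),\tag{12}$$
where the $\varphi_i$ are admissible and $f$ is bounded below. Being convex and piecewise quadratic, $f$ attains its minimum at some $x^*$. Write $\Delta=-f(x^*)\ge0$. We will use
$$\tfrac12\|x-x^*\|_L^2\le f(x)-f(x^*),\qquad\varphi(x)\ge-\Delta/s-\tfrac s2\|x\|_L^2\quad(0<s\le1).\tag{13}$$
The second inequality follows from $s\varphi(x)\ge\varphi(sx)$. It shows that adding a linear term orthogonal to $\mathbf 1$ keeps the problem bounded below.

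A solver has *quality $\rho$* if its random output satisfies $\mathbb Ef(x)\le-\rho\Delta$. By Lemma 5.1, compressing all the $\varphi_i$ before calling such a solver gives quality $\rho/4$. To see this, test the compressed problem at $x^*/4$.

### 5.2. Three reductions

**Lemma 5.2.** *For $0<\nu\le\frac12$, a solver of quality $\rho$ yields one of quality $1-\nu$, using $\lceil4\rho^{-1}\ln(2/\nu)\rceil$ calls. Each call needs one estimate (9) with $\nu'=\rho^2\nu/64$.*

*Proof.* Start at 0. At the current point $x$, let $Lx+\xi$ be the estimate. Apply the solver to
$$z\mapsto f(x+z)-f(x)+\xi^Tz,$$
which has the form (12), and put $x^+=x+z$. Let $\Delta_x=f(x)-f(x^*)$. Comparing with $z=x^*-x$ and using $\mathbb E\xi=0$ gives
$$\mathbb E\Delta_{x^+}\le(1-\rho)\Delta_x+\mathbb E\,\xi^T(x^*-x^+)\le(1-\rho)\Delta_x+\tfrac\rho2\mathbb E\Delta_{x^+}+\tfrac1\rho\mathbb E\|\xi\|_{L^+}^2.$$
By (13), $\|x\|_L^2\le4(\Delta+\Delta_x)$. Therefore
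$$\mathbb E\Delta_{x^+}\le(1-\rho/4)\Delta_x+\rho\nu\Delta/8,$$
and iteration proves the lemma. □

The next reduction is an inexact form of the accelerated scheme of [2]. Let $L\preceq H\preceq\chi L$ with $\chi\ge1$, and put $\theta=\chi^{-1/2}$. Starting from $x_0=v_0=0$, perform $I=\lceil8/\theta\rceil$ steps as follows.

1. Put $y_k=(1-\theta)x_k+\theta v_k$.
2. Compute $g_k=Ly_k-\theta Hv_k+\xi_k$, where $\xi_k\perp\mathbf 1$ and $\mathbb E\|\xi_k\|_{H^+}^2\le\nu(\|y_k\|_H^2+\|v_k\|_H^2)$.
3. Let $v_{k+1}$ be a solution of quality $1-\nu$ for
$$Q(u)=\tfrac\theta2\|u\|_H^2+\varphi(u)+g_k^Tu.\tag{14}$$
4. Put $x_{k+1}=(1-\theta)x_k+\theta v_{k+1}$.

**Lemma 5.3.** *If $\nu=c\chi^{-5/2}$ with a sufficiently small absolute constant $c$, then the average of $x_0,\dots,x_{I-1}$ has quality $\frac12$.*

*Proof.* Put
$$\Delta_k=f(x_k)-f(x^*),\qquad W_k=\tfrac{\theta^2}2\|v_k-x^*\|_H^2,\qquad\Psi_k=\Delta_k+W_k.$$
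By (13), $\Psi_0\le2\Delta$. Let
$$\bar Q(u)=\tfrac12\|y_k\|_L^2+(Ly_k)^T(u-y_k)+\varphi(u)+\tfrac\theta2\|u-v_k\|_H^2.$$
Let $p$ minimize $\bar Q$, and let $e_k=\bar Q(v_{k+1})-\bar Q(p)$.

Convexity and the identity $x_{k+1}-y_k=\theta(v_{k+1}-v_k)$ give
$$f(x_{k+1})\le(1-\theta)f(x_k)+\theta\bar Q(v_{k+1}).$$
Strong convexity of $\bar Q$ gives $\frac\theta2\|v_{k+1}-p\|_H^2\le e_k$ and
$$\bar Q(p)\le f(x^*)+\tfrac\theta2\|v_k-x^*\|_H^2-\tfrac\theta2\|p-x^*\|_H^2.$$
Hence
$$\Delta_{k+1}+\tfrac{\theta^2}2\|p-x^*\|_H^2\le\Psi_k-\theta\Delta_k+\theta e_k.$$
Replacing $p$ by $v_{k+1}$ through the triangle inequality, we obtain
$$\Psi_{k+1}\le\Psi_k-\theta\Delta_k+4e_k+2\sqrt{\Psi_ke_k}.\tag{15}$$

It remains to bound $e_k$. Up to a constant, $Q(u)=\bar Q(u)+\xi_k^Tu$. With $\delta=Q(v_{k+1})-\min Q$, this gives
$$e_k\le\delta+\|\xi_k\|_{H^+}\sqrt{2e_k/\theta},\qquad\text{so}\qquad e_k\le2\delta+2\|\xi_k\|_{H^+}^2/\theta.$$
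Taking $s=\theta/2$ in (13) shows that $-\min Q\le(2\Delta+\|g_k\|_{H^+}^2)/\theta$. Also, $\|y_k\|_H^2+\|v_k\|_H^2\le C\chi(\Delta+\Psi_k)$. Consequently,
$$\mathbb Ee_k\le C\nu\chi^{3/2}(\Delta+\mathbb E\Psi_k)=Cc\,\theta^2(\Delta+\mathbb E\Psi_k).$$
The last two terms of (15) thus have expectation at most $C\sqrt c\,\theta(\Delta+\mathbb E\Psi_k)$. For small $c$, induction gives $\mathbb E\Psi_k\le3\Delta$ for $k\le I$, and these errors sum to at most $\Delta$. Summing (15) gives $\theta\sum_{k<I}\mathbb E\Delta_k\le3\Delta$. The claim follows by convexity. □

**Lemma 5.4.** *Let $\tilde G$ be a graph on the same vertices as (12), with $L\preceq\tilde L\preceq3L$. In linear time one can construct a connected graph $G'$ with degrees at most 9, whose size and weight ratio are within constant factors of those of $\tilde G$. A solver of quality $\rho$ on $G'$ gives one of quality $\rho/9$ for (12).*

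*Proof.* We use the explicit 8-regular Margulis graphs on $s^2$ vertices, whose nonzero Laplacian eigenvalues are at least $\frac12$ [10, Section 8]. Replace a vertex $i$ of degree $d$ by such a graph, with $s=\lceil\sqrt d\rceil$ and with weights six times the largest weight of $\tilde G$. Attach the original edges to distinct copies and triple their weights. Give each copy the function $\varphi_i/s^2$, and call the new objective $f'$.

For a vector $x'$ on $G'$, let $x_i$ be its average over the copies of $i$. The inequality $(a+b+c)^2\le3(a^2+b^2+c^2)$ and the eigenvalue bound give $\|x\|_{\tilde L}^2\le\|x'\|_{L'}^2$. By Jensen's inequality, $f(x)\le f'(x')$. Giving all copies of $i$ the value $x_i^*/9$ shows that $\min f'\le-\Delta/9$. □

### 5.3. The algorithm and its cost

We need one more published fact [20], which also follows from the matrix Chernoff bound [24]. Suppose that the $\tau_e$ bound the leverages of a graph. Draw $s=\Theta(\bar\tau\log m)$ edges independently with probabilities $\tau_e/\bar\tau$, where the implied constant is large, and give each the weight $w_e\bar\tau/(s\tau_e)$. With high probability, the resulting Laplacian lies between $\frac12L$ and $\frac32L$.

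**Algorithm 5.1**

**Step 0 (preprocessing).** Apply Lemma 5.4 to the input graph. Build a first hierarchy by Proposition 4.6, taking the least $J$ with $K^{0.1J}\ge(\log_2m)^2$.

If $G_J$ has more than one vertex, sample it as just described and double the weights. Apply Lemma 5.4 to the sample. Build a second hierarchy with $O(\log m)$ levels, enough for (8) to force a single vertex at the end. Build the alias tables for all levels.

**Step 1 (solver $\mathcal B_\ell$).** If $V_\ell$ is a single vertex, minimize exactly. Otherwise apply Lemma 5.2, with the accuracy $\nu$ required by Lemma 5.3 for $\chi=16\kappa$. Its inner solver compresses the vertex functions by Lemma 5.1 and then calls $\mathcal A_\ell$.

**Step 2 (solver $\mathcal A_\ell$).** Apply Lemma 5.3 with $H=4H_\ell$ and $\chi=16\kappa$. Compute $g_k$ from exact products on $Y_\ell$ and estimates (9) on $G_\ell$ and $G_{\ell+1}$, with $\nu'=c\nu$.

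To solve (14), divide it by $4\theta$ and eliminate the nonroot vertices of $Y_\ell$, from the leaves upwards, by (11). Call $\mathcal B_{\ell+1}$ on the remaining problem, and recover the eliminated variables.

At the last level of the first hierarchy, $\mathcal A_J$ instead uses Lemma 5.4 and the solver $\mathcal A_0$ of the second hierarchy.

**Step 3 (outer iteration).** On the input graph, apply Lemma 5.2 with exact products. Its inner solver uses Lemma 5.4 and the solver $\mathcal A_0$ of the first hierarchy.

**Theorem 5.5.** *Let $L$ be the Laplacian of a connected graph with at most $m$ edges and weight ratio $U\le2^{m^{O(1)}}$. In the model of Remark 2.2, Step 0 takes $O(m\log\log m)$ expected operations and succeeds with probability at least $1-1/m$. If it succeeds, the following holds for every box $X\ni0$, every $q$ such that $f(x)=\frac12x^TLx+q^Tx$ is bounded below on $X$, and every $0<\varepsilon\le\frac12$. Algorithm 5.1 returns $x\in X$ with*
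$$\mathbb Ef(x)\le(1-\varepsilon)\min_Xf$$
*in $O(m\,\omega\log(1/\varepsilon))$ operations.*

*Proof. Preprocessing.* Success means that all leverage bounds are valid and that the sample approximates $G_J$. Both hold with high probability. If the sample is disconnected, we declare failure at once.

Since $J=O(\log\log m)$, the first hierarchy costs $O(m\log\log m)$. By (8), the second starts from
$$M'=O(mK^{-0.9J}\log m)$$
edges. Its cost is $O(M'\log m)=O(m)$.

*Correctness.* Eliminating $Y_\ell$ leaves a problem of the form (12) on $G_{\ell+1}$, plus a nonpositive constant. A solution of quality $1-\nu$ for this problem therefore gives one for (14).

By (5) and induction from the last level, each $\mathcal A_\ell$ has quality $\frac12$, except that $\mathcal A_J$ in the first hierarchy has quality $\frac1{18}$. Lemma 5.2 is thus always used with $\rho\ge\frac1{72}$. Step 3 reaches quality $1-\varepsilon$ in $O(\log(1/\varepsilon))$ iterations. All outputs lie in the domains of the vertex functions, so $x\in X$.

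*Number of pieces.* Suppose that the nonzero slopes passed to $\mathcal A_\ell$ lie in $[b_\ell,B_\ell]$. Division by $4\theta$ multiplies them by $\sqrt\kappa$. An envelope adds $1/w$ to the reciprocal of a slope and bounds that slope by $w$. Sums do not decrease the smallest nonzero slope. By Lemmas 4.2(ii) and 5.1, we may take
$$\frac1{b_{\ell+1}}=\frac1{b_\ell}+\frac K{w_-},\qquad B_{\ell+1}=2\big(\sqrt\kappa B_\ell+9\kappa^{\ell+1}w_+\big).$$
The input functions are linear on their domains. Hence each compressed function in the first hierarchy has $O(\ell+\log2U)$ pieces.

Since $1/m\le\tau_e\le1$, passing to the second hierarchy changes weights and slopes by factors $m^{O(1)}$. Its functions therefore have $O(\ell+\log(mU))$ pieces. If every side of $X$ is $\mathbb R$ or a point, every function has a single piece throughout, regardless of $U$.

*Cost.* One call of $\mathcal A_\ell$ causes at most
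$$CK^{3/4}\log K\le K^{0.8}$$
calls of $\mathcal A_{\ell+1}$. Its other work, including that of $\mathcal B_{\ell+1}$, is linear in the number of pieces and in the sizes (8) of the two levels. Here we use that the trees of $Y_\ell$ have bounded size.

One call of the second hierarchy therefore costs $O(M'\omega\log m)$. One outer iteration costs
$$O\Big(\sum_{\ell\le J}K^{0.8\ell}\,mK^{-0.9\ell}(\ell+\omega)+K^{0.8J}M'\omega\log m\Big)=O(m\omega),$$
by the choice of $J$. The proof is complete. □

**Corollary 5.6.** *Suppose that A1 and A2 hold, and that the preprocessing of $A$ has succeeded. For $0<\varepsilon\le\frac12$, Algorithm AM reaches $\mathbb E\,\mathcal E(x_k)\le\varepsilon\mathcal E(x_0)$ with $O(\sigma^{-1}\log(1/\varepsilon))$ evaluations of $\Phi$ and*
$$O\big(m\,\omega\,\sigma^{-1}\log(2/\sigma)\log(1/\varepsilon)\big)$$
*further operations. In particular, for $Ax=b$ one obtains $\mathbb E\|x-A^{-1}b\|_A^2\le\varepsilon\|A^{-1}b\|_A^2$ in $O(m\log(1/\varepsilon))$ operations.*

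*Proof.* Apply Theorem 5.5 to the graph of $A$, with the extra vertex fixed at 0 and the box $X-x_k$. This gives (3) in $O(m\omega\log(2/\sigma))$ operations. Now use Theorem 3.1. For the last claim, take $\Phi(x)=Ax-b$ and $x_0=0$. □

**Remark 5.1.** The preprocessing depends only on $A$. It can be reused when the obstacles, the load or $\Phi$ change.

## 6. Application to obstacle problems

The elastic string of [18] leads to $\min\{x,Ax+q\}=0$ with $A=\operatorname{tridiag}(-1,2,-1)$, for which $U=1$. The same value of $U$ holds for the obstacle problem on any connected unweighted graph. Theorem 5.5 then gives the total cost $O(m\log\log m+m\log(1/\varepsilon))$, for every obstacle and every solvable load. This includes the dual flow diffusion problem of [7].

For a nonlinear example, let $\Omega\subset\mathbb R^d$ be a bounded polyhedral domain with a conforming, shape-regular simplicial mesh. Let $\phi_1,\dots,\phi_n$ be the piecewise linear basis functions at the interior nodes, and write $v_x=\sum_ix_i\phi_i$. Define
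$$\Phi(x)_i=\int_\Omega b(s,\nabla v_x)\cdot\nabla\phi_i\,ds-q_i,$$
where $b$ is measurable in $s$ and $b(\cdot,0)\in L^2$. Assume that $b$ is strongly monotone and Lipschitz continuous in its second argument, uniformly in $s$. It need not be a gradient or be differentiable. Let $X$ impose arbitrary compatible lower and upper bounds at the nodes. Problem (1) then has a unique solution.

Define $A$ by
$$x^TAx=\sum_e|e|^{d-2}(\delta_ev_x)^2,$$
where the sum is over mesh edges. By scaling on each simplex, this form is equivalent to $\int_\Omega|\nabla v_x|^2$, with constants depending only on $d$ and the shape regularity. Thus A1 and A2 hold with constants independent of the mesh size, and $m=O(n)$.

The ratio $U$ is bounded if $d=2$, or if the mesh is quasi-uniform. In these cases, Corollary 5.6 gives $O(\log(1/\varepsilon))$ evaluations of $\Phi$ and
$$O\big(n\log\log n+n\log(1/\varepsilon)\big)$$
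further expected operations. Neither a mesh hierarchy nor any regularity of the obstacles or the free boundary is needed.

## 7. Concluding remarks

We have constructed directions for a derivative-free projection method whose cost per digit is $O(m)$ on arbitrary graphs, after $O(m\log\log m)$ expected preprocessing. This holds for linear systems with weight ratio up to $2^{m^{O(1)}}$, and for obstacle problems with bounded weight ratio.

The analysis assumes exact arithmetic, and the method is randomized. Its constants are far too large for implementation, so we report no numerical experiments. We have not removed the term $m\log\log m$, nor the factor $\log(2U)$ in the presence of obstacles. These two questions, and the design of a practical version, remain open.
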